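\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of Mean Square Stability for\\ a Network of Event-based Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider event-based control loops with stabilizing feedback gains that contend for one channel, in the Markov model of Ramesh, Sandberg and Johansson. Their main theorem states that the plant states are bounded in mean square if the steady state distribution of the delay has a tail ratio below $1/(1+\rho(A)^2)$, where $\rho(A)$ is the spectral radius of the plant. Their argument studies the non-Gaussian density of the estimation error. We give a short proof that uses no densities. The error is a sum of past noise samples, each multiplied by the indicator of a long delay, and H\"older's inequality separates the two factors. The proof applies to plants of any order and relaxes the constant to $1/\max\{1,\rho(A)^2\}$. A scalar example shows that, for unstable plants, this constant cannot be increased in general.
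\end{abstract}

\section{Introduction}

\subsection{Motivation}
An event-based sensor asks for the channel only when the prediction error at its controller crosses a threshold. When many such sensors share a channel, some requests are refused and others collide. Ramesh, Sandberg and Johansson~\cite{RSJ} describe the resulting delay by a Markov chain. Their main result, \cite[Theorem~3.1]{RSJ}, deduces mean square stability from geometric decay of the steady state probabilities of this chain.

The difficulty is that the delay depends on the process noise. Conditioned on the delay, the estimation error has a density produced by repeated reweighting and convolution, and its variance is hard to compute. Is it necessary to understand this density in order to prove stability? We show that it is not.

\subsection{Main Contributions}
Our first contribution is a half-page proof of the theorem, in the same Markov model and for stabilizing feedback gains. A noise sample that is $i$ steps old is amplified by $A^i$, and it contributes to the error only if the delay exceeds $i$. A Gaussian sample has moments of all orders, so it cannot be very large on this rare event, however the two are correlated. H\"older's inequality makes this precise, and a geometric series finishes the argument. The proof needs no auxiliary system and no preparatory lemmas.

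Our second contribution comes from the same proof. The required decay rate improves from $1/(1+\rho(A)^2)$ to $1/\max\{1,\rho(A)^2\}$, which is the best general constant for unstable plants. The proof also avoids a variance comparison in~\cite{RSJ} that can fail for higher-order plants.

\subsection{Related Work}
The network model is developed in~\cite{RSJperf}, using the decoupling assumption of Bianchi~\cite{Bianchi}. The only earlier proof of the stability theorem that we know is the one in~\cite{RSJ}. For first-order plants, it compares the error density with a Gaussian one by symmetric rearrangement and majorization, following~\cite{Hajek,Lipsa}. For higher-order plants, it uses a separate induction on variances. It then passes from the error to the state by certainty equivalence.

The critical loss probability $1/\rho(A)^2$ is familiar from estimation with i.i.d.\ packet losses~\cite{Sinopoli}. Balaghiinaloo et al.~\cite{Balaghi} obtain the corresponding condition on a contention-based network, for randomized schedulers. Randomized thresholds can keep the error Gaussian when no packets are lost~\cite{Han}. The thresholds considered here are deterministic, and do not have this property.

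The ingredients of our proof are not new. Writing the error as a sum of the noise samples since the last delivery is standard; see \cite[Eq.~(8)]{RSJperf}. The closest precedent for our main step is due to Y\"uksel and Meyn~\cite{YM}, who use H\"older's inequality to separate Gaussian noise from a random time in their analysis of adaptive quantizers over erasure channels. Our observation is that this device, applied to one noise sample at a time, replaces the entire density analysis of~\cite{RSJ}.

\subsection{Outline}
Section~\ref{S:Model} recalls the model, and Section~\ref{S:Main} states and proves the theorem. Section~\ref{S:Policy} applies it to triggering policies. Section~\ref{S:Ex} gives two examples, and Section~\ref{S:Concl} concludes. Appendix~\ref{App} treats a start-up effect that the Markov model leaves out; it is not needed for the theorem.

\section{Problem Formulation}\label{S:Model}

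The network consists of $M$ loops. We describe one of them and omit its index, so every parameter below may differ from loop to loop. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|z\|_r=(\E|z|^r)^{1/r}$ for a random vector $z$.

\subsection{Closed-loop System Model}

\noindent\textbf{Plant}: The state $x_k\in\mathbb{R}^n$ evolves as
\begin{equation}\label{Eq:Plant}
x_{k+1}=Ax_k+Bu_k+w_k, \qquad k\ge0 .
\end{equation}
The noise samples $w_k$ are i.i.d.\ $N(0,R_w)$. The initial state $x_0$ is Gaussian, possibly constant, and independent of the noise.

\medskip
\noindent\textbf{Observer}: Let $\delta_k=1$ if $x_k$ is delivered to the controller, and $\delta_k=0$ otherwise. The estimate $\hat x_k$ and the prediction $\bar x_k$ are given by
\begin{equation}\label{Eq:Obs}
\hat x_k=\delta_kx_k+(1-\delta_k)\bar x_k,\qquad \bar x_{k+1}=A\hat x_k+Bu_k,\qquad \bar x_0=0 .
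\end{equation}
The estimation error is $e_k=x_k-\hat x_k$. The delay starts from $d_{-1}=0$ and obeys $d_k=(1-\delta_k)(d_{k-1}+1)$.

\medskip
\noindent\textbf{Scheduler}: Given thresholds $\Delta_1,\Delta_2,\ldots>0$, the event indicator is
\begin{equation}\label{Eq:Sched}
\gamma_k=\one\{|x_k-\bar x_k|>\Delta_{d_{k-1}+1}\} .
\end{equation}

\noindent\textbf{CRM}: A contention resolution mechanism (CRM) admits each event to the channel with probability $p_\alpha$. An admitted event is delivered unless the channel is busy.

\medskip
\noindent\textbf{Controller}: The input is
\begin{equation}\label{Eq:Ctrl}
u_k=-L\hat x_k,\qquad\text{where } \rho(A-BL)<1 .
\end{equation}
In~\cite{RSJ}, $L$ is an optimal gain such as the LQG gain, and its stabilizing property is used in the proof of their Lemma~2.1. We need only this property.

\begin{definition}[Lyapunov Mean Square Stability]\label{Def:MSS}
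The loop is \emph{Lyapunov mean square stable} if there is a finite $\zeta$, not depending on $x_0$, such that $\limsup_{k\to\infty}\E|x_k|^2\le\zeta$.
\end{definition}

This is mean square boundedness in steady state, which is how~\cite{RSJ} explains the term and what the proof there addresses. The wording of \cite[Definition~2.1]{RSJ} allows an arbitrary $\zeta>0$. That cannot be meant literally when $R_w\ne0$, because $\E|x_{k+1}|^2\ge\tr R_w$ under any policy.

\subsection{Network Interaction Model}

\begin{assumption}[Bianchi's Assumption]\label{As:B}
An admitted event finds the channel free with a fixed probability $q$, independently of everything else. Thus $\delta_k=\gamma_kc_k$, where the $c_k$ are i.i.d.\ Bernoulli variables with mean $p_\alpha q$, independent of $x_0$ and the noise.
\end{assumption}

The other loops, and any retransmissions, enter only through the value of $q$. In~\cite{RSJ} this value is found from a fixed point equation, which we shall not need.

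The Markov model of~\cite{RSJ} represents the scheduler by event probabilities $p_{\gamma,d}=\P(\gamma_k=1\mid d_{k-1}=d-1)$ that depend on $d$ but not on $k$. Hence, for $k\ge0$ and $d\ge1$,
\begin{equation}\label{Eq:Chain}
\P(d_k=d)=\ell_d\,\P(d_{k-1}=d-1),\qquad \ell_d=1-p_{\gamma,d}\,p_\alpha q .
\end{equation}
The steady state probabilities of the delay, denoted $\pi_{(I,d)}$ in~\cite{RSJ}, satisfy
\begin{equation}\label{Eq:Pi}
\pi_d=\ell_d\,\pi_{d-1},\qquad \sum_{d\ge0}\pi_d=1 .
\end{equation}
In particular, $\pi_0>0$ and $\ell_1\cdots\ell_d=\pi_d/\pi_0$.

\section{Stability Analysis}\label{S:Main}

\subsection{Main Result: A Tail Condition on the Delay}

\begin{theorem}\label{Thm:Main}
Consider the network \eqref{Eq:Plant}--\eqref{Eq:Ctrl} under Assumption~\ref{As:B}, with the Markov model \eqref{Eq:Chain}--\eqref{Eq:Pi}. Every loop that satisfies
\begin{equation}\label{Eq:Root}
\limsup_{d\to\infty}\pi_d^{1/d}<\frac{1}{\max\{1,\rho(A)^2\}}
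\end{equation}
is Lyapunov mean square stable. In particular, all $M$ loops are stable if each of them satisfies
\begin{equation}\label{Eq:Ratio}
\limsup_{d\to\infty}\frac{\pi_{d+1}}{\pi_d}<\frac{1}{1+\rho(A)^2} .
\end{equation}
\end{theorem}

The last sentence is \cite[Theorem~3.1]{RSJ}. It follows from the first assertion, because $\limsup\pi_d^{1/d}\le\limsup\pi_{d+1}/\pi_d$ and $\max\{1,\rho(A)^2\}\le1+\rho(A)^2$.

\begin{remark}[The First Delivery]\label{Rem:Start}
The Markov model gives the wait for the first delivery the same law as every later wait. This is exact when $x_0\sim N(0,R_w)$. Appendix~\ref{App} shows that, for nonsingular $R_w$, the theorem remains true when the first wait has its exact law for any other $x_0$.
\end{remark}

\subsection{Proof of Theorem~\ref{Thm:Main}}

\begin{proof}
Choose $\theta$ strictly between the two sides of \eqref{Eq:Root}. Then $\pi_d=O(\theta^d)$, $\theta<1$ and $\rho(A)\theta^{1/2}<1$. Fix $\beta\in(0,\frac12)$ so close to $\frac12$ that $\rho(A)\theta^\beta<1$, and define $r$ by $\frac1r+\beta=\frac12$.

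\medskip
\noindent\emph{The delay.} We have $d_k\le k+1$. For $0\le d\le k+1$, iterating \eqref{Eq:Chain} gives
\[
\P(d_k=d)=\ell_1\cdots\ell_d\,\P(d_{k-d}=0)\le\pi_d/\pi_0 .
\]
Summing over $d>i$, we find a constant $C$ such that
\begin{equation}\label{Eq:Tail}
\P(d_k>i)\le C\theta^i\qquad\text{for all } k,i\ge0 .
\end{equation}

\noindent\emph{The error.} Put $e_{-1}=0$ and $w_{-1}=x_0$. By \eqref{Eq:Plant} and \eqref{Eq:Obs}, $e_k=(1-\delta_k)(Ae_{k-1}+w_{k-1})$. Since $(1-\delta_k)\cdots(1-\delta_{k-i})=\one\{d_k>i\}$ for $0\le i\le k$, this recursion unrolls to
\[
e_k=\sum_{i=0}^{k}A^i\,w_{k-1-i}\,\one\{d_k>i\} .
\]
H\"older's inequality gives $\|z\,\one_E\|_2\le\|z\|_r\,\P(E)^\beta$ for any random vector $z$ and any event $E$, independent or not. Applying it to each term and using \eqref{Eq:Tail}, we get
\begin{equation}\label{Eq:Key}
\|e_k\|_2\le\sum_{i=0}^{k}a_i\,\|w_{k-1-i}\|_r
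=a_k\|x_0\|_r+\|w_0\|_r\sum_{i=0}^{k-1}a_i,
\qquad a_i=|A^i|\,(C\theta^i)^\beta .
\end{equation}
The Gaussian moments here are finite. Since $|A^i|^{1/i}\to\rho(A)$, we have $a_i^{1/i}\to\rho(A)\theta^\beta<1$, so $\sum_i a_i$ converges. Thus $\|e_k\|_2$ is bounded, and $\limsup_k\|e_k\|_2\le\eta:=\|w_0\|_r\sum_{i\ge0}a_i$.

\medskip
\noindent\emph{The state.} With $F=A-BL$, the closed loop is $x_{k+1}=Fx_k+BLe_k+w_k$. Therefore
\[
\|x_k\|_2\le|F^k|\,\|x_0\|_2+\sum_{i=0}^{k-1}|F^i|\,\bigl(|BL|\,\|e_{k-1-i}\|_2+\|w_0\|_2\bigr).
\]
As $\rho(F)<1$, the series $\sum_i|F^i|$ converges, and we may take the upper limit term by term:
\[
\limsup_{k\to\infty}\|x_k\|_2\le\bigl(|BL|\,\eta+\|w_0\|_2\bigr)\sum_{i\ge0}|F^i| .
\]
This bound is finite and does not depend on $x_0$.
\end{proof}

\begin{remark}[What the Proof Uses]
The scheduler and the network enter only through \eqref{Eq:Tail}. Gaussianity enters only through the finiteness of $\|x_0\|_r$ and $\|w_0\|_r$. It does matter that $r$ can be large: the Cauchy--Schwarz choice $r=4$ would require $\rho(A)^4\theta<1$, which \eqref{Eq:Ratio} does not guarantee.
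\end{remark}

\section{Event-Triggering Policy Synthesis}\label{S:Policy}

The theorem gives one test that applies to constant and to delay-dependent event probabilities.

\begin{corollary}\label{Cor}
In the setting of Theorem~\ref{Thm:Main}, a loop is Lyapunov mean square stable if
\[
p_\alpha q\,\liminf_{d\to\infty}p_{\gamma,d}>1-\frac{1}{\max\{1,\rho(A)^2\}} .
\]
\end{corollary}

\begin{proof}
By \eqref{Eq:Pi}, $\limsup\pi_d^{1/d}\le\limsup\ell_d=1-p_\alpha q\liminf p_{\gamma,d}$, so \eqref{Eq:Root} holds.
\end{proof}

For a constant-probability policy with $\ell_d=\ell<1$, the test reads $\ell\rho(A)^2<1$. This is the condition behind \cite[Theorem~4.1]{RSJ}, which is proved separately there.

\section{Examples}\label{S:Ex}

The first example shows that $1/\rho(A)^2$ cannot be replaced by a larger constant in \eqref{Eq:Root}.

\begin{example}[Sharpness]
Take $M=1$, so that $q=1$. Let the plant be scalar, with $A=L=a>1$, $B=R_w=1$ and $x_0\sim N(0,1)$. Given any $\ell\in(a^{-2},1)$, choose $p_\alpha$ with $a^{-2}<1-p_\alpha<\ell$. Choose the thresholds one after another so that $p_{\gamma,d}=(1-\ell)/p_\alpha\in(0,1)$ for all $d$. This is possible because the prediction error has a positive density at each delay. Then $\pi_d=(1-\ell)\ell^d$.

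On the event $c_1=\cdots=c_{k-1}=0$, the inputs $u_0,\ldots,u_{k-1}$ are functions of $x_0$ and $c_0$. There, $x_k$ equals $a^{k-1}w_0$ plus a term independent of $w_0$. Hence $\E x_k^2\ge\bigl((1-p_\alpha)a^2\bigr)^{k-1}\to\infty$.
\end{example}

The second example explains why the earlier argument could not simply be shortened.

\begin{example}[A Higher-Order Plant]
For $d=1$, \cite[Lemma~3.4]{RSJ} asserts that
\[
\E\bigl[\,|Ae_k+w_k|^2\bigm|d_k=1\bigr]\le(1+\rho(A)^2)\tr R_w .
\]
Take $A=\left(\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right)$ and $R_w=I$, so that the right side is $4$. Given $d_k=1$, the density of $e_k$ is proportional to the standard Gaussian density times a radial weight. This weight equals $1$ on the ball of radius $\Delta_1$ and is at most $1$ elsewhere. So $e_k$ has conditional covariance $\sigma^2I$, where
\[
\sigma^2\ge\tfrac12\,\E\bigl[|w_0|^2\one\{|w_0|\le\Delta_1\}\bigr]>0
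\]
uniformly in $a$. The left side is $\sigma^2(2+a^2)+2$, which exceeds $4$ for large $a$. The spectral radius does not control a single step of $A$. Our proof uses it only as the growth rate of $|A^i|$, and so it covers such plants.
\end{example}

\section{Conclusions}\label{S:Concl}

In the Markov model of~\cite{RSJ}, with stabilizing gains, mean square stability follows from a tail bound on the delay and H\"older's inequality. The conditional law of the estimation error plays no part. We have not addressed how well Bianchi's assumption describes an actual network. Any bound of the form \eqref{Eq:Tail} for such a network, with $\theta\max\{1,\rho(A)^2\}<1$, would give stability by the same argument.

\appendix
\section{The First Delivery}\label{App}

This appendix goes beyond the Markov model and justifies Remark~\ref{Rem:Start}. We drop \eqref{Eq:Chain}, and define $p_{\gamma,d}$, $\ell_d$ and $\pi_d$ from the waits that begin with a delivery. We assume that $R_w$ is nonsingular, as the density calculations in~\cite{RSJ} also do.

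We use two classical inequalities. If $Z\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, $K$ is a closed convex set with $K=-K$, and $h$ is a fixed vector, then
\begin{equation}\label{Eq:Shift}
\exp\bigl(-\tfrac12h^T\Sigma^{-1}h\bigr)\,\P(Z\in K)\le\P(Z+h\in K)\le\P(Z\in K) .
\end{equation}
The upper bound is Anderson's inequality~\cite{Anderson}. The lower bound holds because, by symmetry, the middle term equals $\exp(-\frac12h^T\Sigma^{-1}h)\,\E[\one\{Z\in K\}\cosh(h^T\Sigma^{-1}Z)]$.

\begin{lemma}
Consider \eqref{Eq:Plant}--\eqref{Eq:Ctrl} under Assumption~\ref{As:B}, with $R_w$ nonsingular and $\pi_d$ as in \eqref{Eq:Pi}. There is a constant $\kappa$, not depending on $x_0$, such that $\P(d_k=d)\le\kappa\,\pi_d/\pi_0$ for all $k,d\ge0$.
\end{lemma}

\begin{proof}
A delivery resets the error and the delay to zero, and the later noise and channel variables are independent of the past. Hence $\P(d_k=d)=\P(\delta_{k-d}=1)\,\pi_d/\pi_0$ for $d\le k$. Only $d=k+1$ remains.

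Let $f_k(y)$ be the probability of no delivery at times $1,\ldots,k$, starting from $e_0=y$ and $d_0=1$, with $f_0=1$. Given $c_1,\ldots,c_k$, this event has the form $(w_0+Ay,w_1,\ldots,w_{k-1})\in K$, where
\[
K=\Bigl\{(z_0,\ldots,z_{k-1}):\ \Bigl|\sum_{i<t}A^{t-1-i}z_i\Bigr|\le\Delta_{t+1}\ \text{ for all } 1\le t\le k \text{ with } c_t=1\Bigr\}
\]
is closed, convex and symmetric. Averaging \eqref{Eq:Shift} over the $c_t$ gives
\[
g(y)f_k(0)\le f_k(y)\le f_k(0),\qquad g(y)=\exp\bigl(-\tfrac12(Ay)^TR_w^{-1}Ay\bigr).
\]
The upper bound shows that $\P(d_k=k+1)\le f_k(0)$. After a delivery, the next prediction error is a noise sample $w\sim N(0,R_w)$, and it causes no event if $|w|\le\Delta_1$. The lower bound therefore gives
\[
\pi_{k+1}/\pi_0\ge\E\bigl[\one\{|w|\le\Delta_1\}f_k(w)\bigr]\ge m\,f_k(0),
\qquad m=\E\bigl[\one\{|w|\le\Delta_1\}g(w)\bigr]\in(0,1] .
\]
Take $\kappa=1/m$.
\end{proof}

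Thus \eqref{Eq:Tail} holds with $\kappa C$ in place of $C$, and the rest of the proof of Theorem~\ref{Thm:Main} is unchanged.

\end{document}
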